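# Projective splitting with summably weighted separators: convergence without viscosity and an integral test for relative errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of Wega and Zegeye for a zero of the sum of two maximally monotone mappings averages the projections onto all the half-spaces generated so far, with fixed summable weights, and adds a viscosity term. We study the method with the viscosity term deleted, for solvable problems in a Hilbert space and under the Eckstein–Svaiter conditions on the proximal parameters. If the resolvents are exact, or their errors tend to zero, the iterates converge weakly to a solution for every choice of positive weights. Relative errors behave differently. Let $\gamma_n$ be the sum of the weights with index greater than $n$. With the parameter condition adjusted to the tolerance, relative errors are harmless if
$$\sum_n \frac{1}{n\log^2(2+1/(n\gamma_n))}=\infty .$$
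In infinite dimensions this condition is also necessary, provided $\inf\gamma_n/\gamma_{n-1}>0$. When it fails, arbitrarily small relative errors, with suitable admissible parameters, lead to a weak limit which is not a solution, even for linear mappings.

**Keywords** Maximally monotone mapping, Projective splitting, Summable weights, Relative errors, Weak convergence

## 1. Introduction

Throughout, $H$ is a real Hilbert space, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. A mapping $A:H\to2^H$ is *monotone* if $\langle x-y,u-v\rangle\ge0$ for all $(x,u),(y,v)$ in its graph $Gph(A)$. It is *maximally monotone* if, moreover, it has no proper monotone extension. Given two such mappings $A$ and $B$, we look for $z\in H$ with
$$0\in Az+Bz. \tag{1.1}$$

In 1979, Lions and Mercier [15] solved (1.1) by iterations which use the resolvents of $A$ and $B$ separately, with one fixed parameter.

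In 2008, Eckstein and Svaiter [11] allowed the parameters to vary by working with the *extended solution set*
$$S_e(A,B)=\{(z,w)\in H\times H: w\in Bz,\ -w\in Az\}.$$
At the point $p_n=(z_n,w_n)$, two resolvent evaluations produce a half-space $H_n\supset S_e(A,B)$, and $p_{n+1}$ is a relaxed projection of $p_n$ onto $H_n$. In [12] they admitted relative errors in the manner of Solodov and Svaiter [16]. Bauschke [1] removed their assumption that $H$ be finite-dimensional or the sum maximal. Later, Combettes and Eckstein [10] admitted bounded delays, and Bùi and Combettes [7] admitted perturbations which merely tend to zero (see also [6,9]). In [7,10–12] the relaxation parameters are bounded away from zero. This gives
$$d(p_n,H_n)\to0, \tag{1.2}$$
and (1.2) is what identifies weak cluster points as solutions.

In 2019, Wega and Zegeye [17] proposed to keep every half-space (see [18] for finite sums). With $T_i$ the projection onto $H_i$, their scheme is
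$$p_{n+1}=\alpha_nf(p_n)+(1-\alpha_n)\Big(\beta_np_n+\sum_{i=1}^n(\beta_{i-1}-\beta_i)T_ip_n\Big), \tag{1.3}$$
where $f$ is a contraction and $1=\beta_0>\beta_1>\dots>0$. They proved strong convergence to a point of $S_e(A,B)$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_n-\alpha_{n-1}|<\infty$.

A viscosity term is normally added to a method already known to converge weakly to a solution. For (1.3), the underlying method is
$$p_{n+1}=\beta_np_n+\sum_{i=1}^n(\beta_{i-1}-\beta_i)T_ip_n, \tag{1.4}$$
and none of the results above covers it, because the weights given to the newest half-space are summable. Standard arguments for countable feasibility problems (cf. [8]) show that (1.4) converges weakly to a point of $\bigcap_iH_i$. They give neither (1.2) nor membership in $S_e(A,B)$. In (1.3) this difficulty disappears, since strong convergence implies (1.2).

**Question 1.** Does the viscosity term in (1.3) only strengthen the mode of convergence, or is it needed for the limit to be a solution? Does the answer depend on the weights?

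We answer this question for solvable problems, under the parameter conditions of [11,17].

With exact resolvents, or errors tending to zero, (1.4) converges weakly to a solution for *every* sequence $\{\beta_n\}$ as above (Theorem 3.6). The proof avoids (1.2). We show that a limit which is not a solution would force the half-spaces to satisfy a constraint qualification, and that this would force strong convergence.

With relative errors, the weights matter. Put $\gamma_n=\beta_n-\lim_k\beta_k$ and consider the condition
$$\sum_{n=1}^\infty\frac1{n\,\log^2\!\big(2+\frac1{n\gamma_n}\big)}=\infty. \tag{1.5}$$
Under the error criterion (3.10) below, (1.5) is sufficient for weak convergence to a solution (Theorem 3.8). If $\dim H=\infty$ and $\inf\gamma_n/\gamma_{n-1}>0$, it is also necessary for this to hold for all problems and admissible parameters, however small the tolerance is (Theorem 3.11). For example, $\beta_n\sim n^{-1}e^{-(\log n)^a}$ is safe exactly when $a\le\frac12$. We know of no earlier analysis of (1.4).

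## 2. Preliminaries

We write $t_+=\max\{t,0\}$, and $P_C$ and $d(\cdot,C)$ for the projection onto, and the distance to, a nonempty closed convex set $C$. In the first two lemmas, $X$ is any real Hilbert space.

**Lemma 2.1** ([2]). *Let $\emptyset\ne C\subset X$, and suppose that $\|p_{n+1}-q\|\le\|p_n-q\|$ for all $n$ and all $q\in C$. If every weak sequential cluster point of $\{p_n\}$ lies in $C$, then $\{p_n\}$ converges weakly to a point of $C$.*

**Lemma 2.2** ([2]).

(i) *$P_C$ and $I-P_C$ are nonexpansive, $\nabla\frac12d(\cdot,C)^2=I-P_C$, and $\|P_Cp-q\|^2\le\|p-q\|^2-d(p,C)^2$ for $q\in C$.*

(ii) *If $\Phi:X\to\mathbb R$ has a nonexpansive gradient, then $\Phi(p-\nabla\Phi(p))\le\Phi(p)-\frac12\|\nabla\Phi(p)\|^2$.*

(iii) *If $M$ is maximally monotone, $g_n\in M\xi_n$, $\xi_n\rightharpoonup\xi$ and $g_n\to0$, then $0\in M\xi$.*

**Lemma 2.3** ([4]). *If $A$ and $B$ are maximally monotone, then so is the mapping*
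$$M(z,w)=(Az+w)\times(B^{-1}w-z)$$
*on $H\times H$, and $M^{-1}(0)=S_e(A,B)$.*

## 3. Main results

The following assumptions hold from now on.

- The mappings $A,B:H\to2^H$ are maximally monotone and $\Omega:=(A+B)^{-1}(0)\ne\emptyset$.
- We have $1=\beta_0>\beta_1>\dots>0$. We put $\omega_i=\beta_{i-1}-\beta_i$, so that $\gamma_n=\sum_{i>n}\omega_i$.
- The parameters $\lambda_n,\mu_n\in[\underline\lambda,\bar\lambda]\subset(0,\infty)$ and $\theta_n\in\mathbb R$ satisfy
$$\inf_n\Big\{\frac{\mu_n}{\lambda_n}-\frac{\theta_n^2}4\Big\}>0. \tag{3.1}$$

**Algorithm 3.1.**

**Step 0:** Choose $p_1=(z_1,w_1)\in H\times H$ and set $n=1$.

**Step 1:** Find $(x_n,b_n)\in Gph(B)$ and $(y_n,a_n)\in Gph(A)$ with
$$\begin{aligned}x_n+\lambda_nb_n&=z_n+\lambda_nw_n+e_n,\\ y_n+\mu_na_n&=(1-\theta_n)z_n+\theta_nx_n-\mu_nw_n+e_n',\end{aligned} \tag{3.2}$$
where $e_n,e_n'\in H$ are errors.

**Step 2:** Let $T_n$ be the projection onto $H_n=\{p:\varphi_n(p)\le0\}$, where
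$$\varphi_n(z,w)=\langle z-x_n,b_n-w\rangle+\langle z-y_n,a_n+w\rangle .$$

**Step 3:** Put $p_{n+1}=(z_{n+1},w_{n+1})=\beta_np_n+\sum_{i=1}^n\omega_iT_ip_n$, increase $n$ by one and return to Step 1.

For $e_n=e_n'=0$ this is the algorithm of [17] with $\alpha_n=0$.

**Remark 3.2.** We use the warped resolvent form of Step 1 (cf. [6,7]). Put $\xi_n=(y_n,b_n)$ and $g_n=(a_n+b_n,x_n-y_n)$. Then
$$g_n\in M\xi_n,\qquad \varphi_n(p)=\langle p-\xi_n,g_n\rangle,$$
so $S_e(A,B)\subset\mathcal F:=\bigcap_nH_n$. Moreover, (3.2) gives
$$g_n=L_n(p_n-\xi_n)+\varepsilon_n,\qquad L_n=\begin{pmatrix}1/\mu_n&\theta_n\lambda_n/\mu_n-1\\1&\lambda_n\end{pmatrix},\qquad \varepsilon_n=\Big(\frac{\theta_ne_n+e_n'}{\mu_n},\,e_n\Big). \tag{3.3}$$
The entries of $L_n$ are bounded scalars. Its symmetric part has positive diagonal and determinant $(\lambda_n/\mu_n)^2(\mu_n/\lambda_n-\theta_n^2/4)$. Hence $\{L_n\}$ is relatively compact in the operator norm, and there is $\eta>0$ with $\langle L_np,p\rangle\ge\eta\|p\|^2$ for all $n$ and $p$.

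We shall use the quantities
$$r_n=d(p_n,H_n),\qquad v_n=\|p_{n+1}-p_n\|,\qquad E_n=\sum_{i=1}^n\omega_i\,d(p_n,H_i)^2 .$$

**Lemma 3.3.** *Whatever the errors are, the following hold.*

(i) *$v_n^2\le E_n$ and $\sum E_n<\infty$.*

(ii) *$\{p_n\}$ converges weakly to some $p^*\in\mathcal F$, and $r_n\le\|p_n-p^*\|\le R:=\|p_1-p^*\|$.*

(iii) *$E_{n+1}\le E_n-v_n^2+R^2\omega_{n+1}$.*

**Proof.** Convexity of $\|\cdot\|^2$ gives $v_n^2\le E_n$. Together with Lemma 2.2(i), it also gives
$$\|p_{n+1}-q\|^2\le\|p_n-q\|^2-E_n\qquad(q\in\mathcal F).$$
This proves (i). For each fixed $i$ we get $d(p_n,H_i)\to0$, so all weak cluster points lie in $\mathcal F$, and (ii) follows from Lemma 2.1.

The function $\Phi_n=\frac12\sum_{i\le n}\omega_id(\cdot,H_i)^2$ has a nonexpansive gradient, and $p_{n+1}=p_n-\nabla\Phi_n(p_n)$. Since $E_n=2\Phi_n(p_n)$ and $E_{n+1}=2\Phi_n(p_{n+1})+\omega_{n+1}r_{n+1}^2$, Lemma 2.2(ii) gives (iii). $\square$

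### 3.1 Exact resolvents and vanishing errors

The next lemma replaces (1.2). Its proof averages the monotonicity inequality, a device familiar from ergodic theorems such as Bruck's [5].

**Lemma 3.4.** *Let $M$ be maximally monotone on a real Hilbert space $X$, and let $p^*\in X$ satisfy $0\notin Mp^*$. Let $\{(\xi_i,g_i)\}$ be a bounded sequence in $Gph(M)$ with $h_i:=\langle\xi_i-p^*,g_i\rangle\ge0$ for all $i$. Suppose that*
$$g_i+L_i(\xi_i-p^*)\rightharpoonup0,$$
*where $\{L_i\}$ is a sequence of bounded linear operators which is relatively compact in norm and satisfies $\langle L_ip,p\rangle\ge\eta\|p\|^2$ for some $\eta>0$. Then there are $N$ and $C$ such that*
$$\sum_{i>N}c_i\le C\Big(\Big\|\sum_{i\ge1}c_ig_i\Big\|+\sum_{i\ge1}c_ih_i\Big) \tag{3.4}$$
*for every finitely supported sequence of numbers $c_i\ge0$.*

**Proof.** By translation we may assume $p^*=0$. Let $K$ be the closed convex hull of the points $k_i=(\xi_i,g_i,h_i)$ in $X\times X\times\mathbb R$. It is weakly compact. For $k=(\xi,g,h)$ and $k'=(\xi',g',h')$ put
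$$Q(k,k')=\langle\xi,g'\rangle+\langle\xi',g\rangle .$$
Monotonicity says that $Q(k_i,k_j)\le h_i+h_j$. This inequality is affine and continuous in each argument separately, so
$$h\ge0\quad\text{and}\quad Q(k,k')\le h+h'\qquad(k,k'\in K). \tag{3.5}$$

Since $M$ is maximal and $0\notin M0$, there is $(\hat\xi,\hat g)\in Gph(M)$ with $\langle\hat\xi,\hat g\rangle<0$. In the same way as (3.5), we obtain $\langle\xi,\hat g\rangle+\langle\hat\xi,g\rangle\le h+\langle\hat\xi,\hat g\rangle$ on $K$. Hence there is $\delta>0$ such that
$$\|\xi\|+\|g\|\ge\delta\qquad\text{whenever }(\xi,g,0)\in K. \tag{3.6}$$

*Step 1. We examine the points which can be cancelled.* Let $Z$ be the set of all $k\in K$ for which some $k'$ in the convex cone $\mathbb R_+K$ satisfies $g+g'=0$ and $h+h'=0$. The set $Z$ is convex, possibly empty, so its norm closure $\bar Z$ is weakly compact.

For such a pair $k,k'$ we have $h=h'=0$. By (3.5), each of $Q(k,k)$, $Q(k,k')$ and $Q(k',k')$ is nonpositive. On the other hand,
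$$Q(k,k)+2Q(k,k')+Q(k',k')=2\langle\xi+\xi',g+g'\rangle=0 .$$
Therefore $h=0$ and $\langle\xi,g\rangle=0$ on $Z$, and hence on $\bar Z$.

For $k\in\bar Z$ and any $i$, it follows that $\eta\|\xi\|^2\le\langle g+L_i\xi,\xi\rangle$. Thus
$$\|\xi\|\le\eta^{-1}\|g+L_i\xi\|,\qquad \|g\|\le(1+\eta^{-1}\|L_i\|)\|g+L_i\xi\| .$$
In view of (3.6), there is $\delta_1>0$ with
$$\|g+L_i\xi\|\ge\delta_1\qquad(k\in\bar Z,\ i\ge1). \tag{3.7}$$

*Step 2. We choose $N$.* By compactness, we can partition the positive integers into sets $I_1,\dots,I_m$ and choose $L^{(1)},\dots,L^{(m)}$ among the $L_i$ so that $\|(L_i-L^{(j)})\xi_i\|\le\delta_1/2$ for $i\in I_j$. Let $K_{j,N}$ be the closed convex hull of $\{k_i:i\in I_j,\ i>N\}$.

If $k\in\bigcap_NK_{j,N}$, then for every unit vector $x$,
$$\langle g+L^{(j)}\xi,x\rangle\le\limsup_{i\in I_j,\ i\to\infty}\langle g_i+L^{(j)}\xi_i,x\rangle\le\delta_1/2 .$$
So $k\notin\bar Z$ by (3.7). The weakly compact sets $K_{j,N}\cap\bar Z$ therefore decrease to the empty set as $N\to\infty$. Hence we can fix $N$ with
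$$K_{j,N}\cap Z=\emptyset\qquad(j=1,\dots,m). \tag{3.8}$$

*Step 3. We prove (3.4).* If no $C$ works for this $N$, there are finitely supported sequences $c^\nu\ge0$ with
$$\sum_{i>N}c_i^\nu=1,\qquad\sum_{i\ge1}c_i^\nu(g_i,h_i)\to0\quad(\nu\to\infty).$$
Along a subsequence, one class $I_j$ carries at least $1/m$ of the mass beyond $N$. Thus
$$\sum_{i>N}c_i^\nu k_i=t_\nu k^\nu+(1-t_\nu)\tilde k^\nu,\qquad t_\nu\in[1/m,1],\quad k^\nu\in K_{j,N},\quad\tilde k^\nu\in K .$$
We may assume that $t_\nu\to t>0$, $k^\nu\rightharpoonup k\in K_{j,N}$ and $\tilde k^\nu\rightharpoonup\tilde k\in K$. Then
$$\sum_{i\le N}c_i^\nu(g_i,h_i)\rightharpoonup-t(g,h)-(1-t)(\tilde g,\tilde h).$$
A finitely generated convex cone is weakly closed, so this limit equals $\sum_{i\le N}\bar c_i(g_i,h_i)$ for some $\bar c_i\ge0$. The point
$$k'=t^{-1}\Big((1-t)\tilde k+\sum_{i\le N}\bar c_ik_i\Big)\in\mathbb R_+K$$
now shows that $k\in Z$. This contradicts (3.8). $\square$

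**Lemma 3.5.** *If $e_n\rightharpoonup0$ and $e_n'\rightharpoonup0$, then $\{\xi_n\}$ and $\{g_n\}$ are bounded. Moreover, $p^*\in S_e(A,B)$ or $p_n\to p^*$.*

**Proof.** We have $\varepsilon_n\rightharpoonup0$, so $\{\varepsilon_n\}$ is bounded. Fix $q\in S_e(A,B)$ and put $d_n=p_n-\xi_n$. From $\langle\xi_n-q,g_n\rangle\ge0$ and (3.3),
$$\eta\|d_n\|^2\le\|p_n-q\|\big(\|L_n\|\|d_n\|+\|\varepsilon_n\|\big)+\|d_n\|\|\varepsilon_n\| .$$
Hence $\{d_n\}$, $\{\xi_n\}$ and $\{g_n\}$ are bounded.

Suppose that $p^*\notin S_e(A,B)$. Lemma 3.4 applies, because $h_i=-\varphi_i(p^*)\ge0$ and
$$g_n+L_n(\xi_n-p^*)=L_n(p_n-p^*)+\varepsilon_n\rightharpoonup0 .$$
Put $c_{n,i}=\omega_i\varphi_i(p_n)/\|g_i\|^2$ if $i\le n$ and $\varphi_i(p_n)>0$, and $c_{n,i}=0$ otherwise. Then $p_n-p_{n+1}=\sum_ic_{n,i}g_i$. If $c_{n,i}>0$, then $h_i\le h_i+\varphi_i(p_n)=\langle p_n-p^*,g_i\rangle$. Therefore
$$\sum_ic_{n,i}h_i\le\langle p_n-p^*,p_n-p_{n+1}\rangle=\tfrac12\big(\|p_n-p^*\|^2-\|p_{n+1}-p^*\|^2+v_n^2\big). \tag{3.9}$$

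Apply (3.4) to $c_i=\sum_{n\le l}c_{n,i}$. Here $\sum_ic_ig_i=p_1-p_{l+1}$. By (3.9) and Lemma 3.3, the right side of (3.4) is bounded independently of $l$. Thus $\sum_n\sum_{i>N}c_{n,i}<\infty$.

Let $V=\operatorname{span}\{g_1,\dots,g_N\}$. Since $\{g_i\}$ is bounded, we obtain $\sum_n\|P_{V^\perp}(p_{n+1}-p_n)\|<\infty$, so $\{P_{V^\perp}p_n\}$ converges strongly. So does $\{P_Vp_n\}$, because $\dim V<\infty$. Hence $p_n\to p^*$. $\square$

We can now prove the first main theorem.

**Theorem 3.6.** *Under the standing assumptions, let $e_n\to0$ and $e_n'\to0$. Then the sequence $\{p_n\}$ of Algorithm 3.1 converges weakly to a point $(z^*,w^*)\in S_e(A,B)$. In particular, $z^*\in\Omega$.*

**Proof.** By Lemma 3.5 it remains to treat the case $p_n\to p^*$. Then $r_n\to0$ by Lemma 3.3(ii), and (3.3) gives
$$\eta\|p_n-\xi_n\|^2\le\varphi_n(p_n)-\langle p_n-\xi_n,\varepsilon_n\rangle\le r_n\|g_n\|+\|p_n-\xi_n\|\|\varepsilon_n\|\to0 .$$
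Thus $\xi_n\to p^*$ and $g_n\to0$. Lemmas 2.2(iii) and 2.3 complete the proof. $\square$

### 3.2 Relative errors

Let $\sigma\in(0,1)$. We say that a run of Algorithm 3.1 has *relative tolerance $\sigma$* if
$$\|e_n\|\le\sigma\|z_n-x_n\|,\quad\|e_n'\|\le\sigma\|z_n-y_n\|\quad(n\ge1),\qquad\inf_n\Big\{(1-\sigma)^2\frac{\mu_n}{\lambda_n}-\frac{\theta_n^2}4\Big\}>0. \tag{3.10}$$
The last requirement is automatic if $\theta_n\equiv0$. It follows from (3.1) if $\sigma$ is small enough.

**Lemma 3.7.** *Under (3.10) there is $C$ with $\|g_n\|+\|p_n-\xi_n\|\le Cr_n$ for all $n$. Consequently, $\liminf r_n=0$ implies $p^*\in S_e(A,B)$.*

**Proof.** Put $s=z_n-x_n$ and $t=z_n-y_n$. By (3.2),
$$b_n-w_n=\frac{s+e_n}{\lambda_n},\qquad a_n+w_n=\frac{t-\theta_ns+e_n'}{\mu_n}.$$
So $\|g_n\|+\|p_n-\xi_n\|\le C_1(\|s\|+\|t\|)$, with $C_1$ independent of $n$. Also,
$$r_n\|g_n\|\ge\varphi_n(p_n)\ge\frac{1-\sigma}{\lambda_n}\|s\|^2-\frac{|\theta_n|}{\mu_n}\|s\|\|t\|+\frac{1-\sigma}{\mu_n}\|t\|^2 .$$
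By (3.10), this quadratic form in $(\|s\|,\|t\|)$ is positive definite uniformly in $n$. This proves the estimate. The last assertion follows from Lemma 2.2(iii), applied along a subsequence. $\square$

**Theorem 3.8.** *Under the standing assumptions, suppose that (1.5) holds. Then every run of Algorithm 3.1 with relative tolerance $\sigma\in(0,1)$ converges weakly to a point of $S_e(A,B)$.*

**Proof.** By Lemma 3.7, it suffices to assume $\liminf r_n>0$ and show that the series in (1.5) converges.

Choose $\delta>0$ and $t_0\ge1$ with $r_n\ge5\delta$ and $v_n\le\delta$ for $n\ge t_0$. By Lemma 3.3(ii), $\{p_n\}$ does not converge strongly, so $\sum v_n=\infty$. Hence there are integers $t_0<t_1<\cdots$ such that the blocks $J_k=\{t_k,\dots,t_{k+1}-1\}$ satisfy
$$\delta\le\sum_{n\in J_k}v_n\le2\delta .$$
Put
$$\ell_k=t_{k+1}-t_k,\qquad D_k=\sum_{n\in J_k}E_n,\qquad W_k=\gamma_{t_k}-\gamma_{t_{k+1}}.$$
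Then $\sum D_k<\infty$. If $t_k<i\le t_{k+1}$ and $n\in J_{k+1}$, then $d(p_n,H_i)\ge r_i-4\delta\ge\delta$. Therefore
$$\delta^2W_k\ell_{k+1}\le D_{k+1}. \tag{3.11}$$

*Step 1. We show that the blocks grow geometrically.* Choose $m\in J_{k-1}$ with $E_m\le D_{k-1}/\ell_{k-1}$, and sum Lemma 3.3(iii) from $m$ to $t_{k+1}-1$. With the Cauchy–Schwarz inequality and (3.11), this gives
$$\frac{\delta^2}{\ell_k}\le\sum_{n\in J_k}v_n^2\le\frac{D_{k-1}}{\ell_{k-1}}+R^2(W_{k-1}+W_k)\le\frac{D_{k-1}}{\ell_{k-1}}+\frac{R^2}{\delta^2}\Big(\frac{D_k}{\ell_k}+\frac{D_{k+1}}{\ell_{k+1}}\Big).$$
Since $D_k\to0$, there is $k_0$ such that $\ell_k\ge2\min\{\ell_{k-1},\ell_{k+1}\}$ for $k\ge k_0$.

If $\ell_{k+1}\le\ell_k/2$ for some $k\ge k_0$, the same inequality at $k+1$ forces $\ell_{k+2}\le\ell_{k+1}/2$, and so on. This is impossible for positive integers. Hence $\ell_k\ge2\ell_{k-1}$ for $k\ge k_0$, and $t_{k+1}\le3\ell_k$ for large $k$.

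Now (3.11) gives $\sum_kW_kt_{k+2}<\infty$. It follows that
$$\sum_ii\,\omega_i<\infty,\qquad\text{and}\qquad t_{k+2}\gamma_{t_k}\le\sum_{j\ge k}W_jt_{j+2}\le1\ \text{ for large }k. \tag{3.12}$$

*Step 2. We improve the growth estimate.* Multiply Lemma 3.3(iii) by $n$ and sum by parts. By (3.12),
$$\sum_nnv_n^2\le\sum_nE_n+R^2\sum_nn\,\omega_{n+1}<\infty .$$
Moreover,
$$\delta^2\le\Big(\sum_{n\in J_k}\frac1n\Big)\sum_{n\in J_k}nv_n^2\le2\log\frac{t_{k+1}}{t_k}\,\sum_{n\in J_k}nv_n^2 .$$
Consequently
$$\sum_k\frac1{\log(t_{k+1}/t_k)}<\infty. \tag{3.13}$$

*Step 3. We sum the series.* For large $k$ and $n\in J_k$, (3.12) gives $1/(n\gamma_n)\ge t_{k+2}/n$. Hence
$$\sum_{n\in J_k}\frac1{n\log^2(2+\frac1{n\gamma_n})}\le2\int_{t_k}^{t_{k+1}}\frac{dt}{t\log^2(t_{k+2}/t)}\le\frac2{\log(t_{k+2}/t_{k+1})}.$$
By (3.13), the series in (1.5) converges. $\square$

For the converse we need two lemmas about real sequences.

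**Lemma 3.9.** *Suppose that the series in (1.5) converges. Then $n\gamma_n\to0$. Moreover, there is an unbounded nondecreasing Lipschitz function $\psi$ on $[0,\infty)$ with $\int_0^\infty\psi'(s)^2ds<\infty$ and*
$$1\le\psi(\log(1/\gamma_n))-\psi(\log n)\le4\qquad\text{for all large }n. \tag{3.14}$$

**Proof.** If $n\gamma_n\ge c>0$, then $m\gamma_m\ge c/2$ for $n/2\le m\le n$. These indices contribute to the series at least a positive amount depending only on $c$. Hence $n\gamma_n\to0$.

Put $F(s)=\log(1/\gamma_{\lfloor e^s\rfloor})$, which is nondecreasing, and $\ell(s)=F(s)-s$. For large $n$ and $\log n\le s<\log(n+1)$,
$$\ell(s)\ge\log\frac1{2n\gamma_n}\ge\frac12\log\Big(2+\frac1{n\gamma_n}\Big).$$
So there is $s_0\ge0$ with $\ell\ge1$ on $[s_0,\infty)$ and $\int_{s_0}^\infty\ell^{-2}<\infty$. For $k\ge1$ define
$$s_k=F(s_{k-1}),\qquad m_k=\inf_{[s_{k-1},s_k]}\ell .$$
Evaluating $\ell$ at the two endpoints gives
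$$1\le m_k\le\min\{s_k-s_{k-1},\,s_{k+1}-s_k\}. \tag{3.15}$$

We claim that $\sum1/m_k<\infty$. For $k\ge3$, take $\bar s\in[s_{k-1},s_k]$ with $\ell(\bar s)\le2m_k$. If $\bar s-m_k\ge s_{k-3}$, then $\ell\le3m_k$ on $[\bar s-m_k,\bar s]\subset[s_{k-3},s_k]$, since $F$ is nondecreasing. Otherwise $m_k>s_{k-1}-s_{k-3}\ge2m_{k-2}$ by (3.15). In both cases,
$$\frac1{m_k}\le9\int_{s_{k-3}}^{s_k}\frac{ds}{\ell(s)^2}+\frac1{2m_{k-2}} .$$
Summing over $k$ bounds the partial sums of $\sum 1/m_k$, which proves the claim.

By (3.15), the intervals $(s_k-m_k/2,s_k+m_k/2)$ are disjoint. Let $\psi(0)=0$, let $\psi'=2/m_k$ on the $k$th interval, and let $\psi'=0$ elsewhere. Then $\int\psi'^2=4\sum1/m_k<\infty$, and $\psi$ increases by $1$ on each half of each interval.

Let $s\in[s_{k-1},s_k]$ with $k\ge2$. The interval $[s,F(s)]$ contains $s_k$ and has length at least $m_k$, so it contains one half of the $k$th interval. It is also contained in $[s_{k-1},s_{k+1}]$. Hence $1\le\psi(F(s))-\psi(s)\le4$. Taking $s=\log n$ gives (3.14). $\square$

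**Lemma 3.10.** *Suppose that the series in (1.5) converges and that $\gamma_n\ge q\gamma_{n-1}$ for some $q>0$ and all $n\ge1$. Then there are real sequences $\{u_n\}$ and $\{\tau_n\}$ such that*
$$\tau_{n+1}=\tau_n+\sum_{i=1}^n\omega_i(u_i-\tau_n)_+, \tag{3.16}$$
$$0<\inf_n(u_n-\tau_n)\le\sup_n(u_n-\tau_n)<\infty,\qquad D:=\sum_{n=1}^\infty\sum_{i=1}^n\omega_i(u_i-\tau_n)_+^2<\infty .$$

**Proof.** Put $u_n=\psi(\log(1/\gamma_n))$ and $\tau_1=u_1-1$, and define $\{\tau_n\}$ by (3.16). Since $\{u_n\}$ is nondecreasing and $\sum_{i\le n}\omega_i<1$, induction gives $\tau_n<u_n$ for all $n$. Write
$$\psi_n=\psi(\log n),\qquad\Delta_n=\psi_{n+1}-\psi_n,\qquad\nu_n=\tau_{n+1}-\tau_n,$$
$$\rho_n=(\psi_n-\tau_n)_+,\qquad\mathcal E_n=\sum_{i\le n}\omega_i(u_i-\tau_n)_+^2 .$$
The Cauchy–Schwarz inequality gives $\sum n\Delta_n^2\le\int\psi'^2<\infty$. Also,
$$\rho_{n+1}\le(\rho_n-\nu_n+\Delta_n)_+. \tag{3.17}$$

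*Step 1. We show that $\rho_n\to0$.* Let $n$ be so large that $\gamma_n\le1/(2n)$ and $1/n<\gamma_0$. Let $i_0$ be the least index with $\gamma_{i_0}\le1/n$. The indices $i_0\le i\le n$ have $u_i\ge\psi_n$ and total weight $\gamma_{i_0-1}-\gamma_n\ge1/(2n)$. Thus $\nu_n\ge\rho_n/(2n)$. By (3.17) and convexity of the square,
$$\rho_{n+1}^2\le\Big(1-\frac1{2n}\Big)\rho_n^2+2n\Delta_n^2 .$$
Therefore $\{\rho_n\}$ converges and $\sum\rho_n^2/n<\infty$. Hence $\rho_n\to0$ and $\tau_n\to\infty$.

*Step 2. We estimate $\Gamma_n:=\sum_{i\ge1}\omega_i(u_i-\psi_n)_+^2$.* The weight $\omega_i$ is the integral of $e^{-s}$ over $[\log(1/\gamma_{i-1}),\log(1/\gamma_i)]$. On this interval $u_i\le\psi(s+\log(1/q))$. A change of variable, the Cauchy–Schwarz inequality and Fubini's theorem give
$$q\Gamma_n\le\int_{\log n}^\infty e^{-s}(\psi(s)-\psi_n)^2ds\le\int_{\log n}^\infty(1+s-\log n)e^{-s}\psi'(s)^2ds .$$
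We have $(1+t)e^{-t}\le1$ and $\sum_{n\le e^s}(1+s-\log n)\le2e^s$. It follows that
$$n\Gamma_n\to0,\qquad\sum_n\Gamma_n<\infty. \tag{3.18}$$

*Step 3. We show that $D<\infty$.* From $(u_i-\tau_n)_+\le(u_i-\psi_n)_++\rho_n$ we get $\mathcal E_n\le\sqrt{\mathcal E_n\Gamma_n}+\rho_n\nu_n$, and so
$$\mathcal E_n\le\Gamma_n+2\rho_n\nu_n .$$
Squaring (3.17) gives
$$2\rho_n\nu_n\le\rho_n^2-\rho_{n+1}^2+2\rho_n\Delta_n+\Delta_n^2+\nu_n^2 .$$
Since $\tau_n\to\infty$, the total weight of $\{i:u_i>\tau_n\}$ tends to zero. Hence $\nu_n^2\le\mathcal E_n/2$ for large $n$. For such $n$,
$$\tfrac12\mathcal E_n\le\Gamma_n+\rho_n^2-\rho_{n+1}^2+\frac{\rho_n^2}n+(n+1)\Delta_n^2 .$$
Thus $D=\sum\mathcal E_n<\infty$, and $\nu_n\to0$.

*Step 4. We bound $u_n-\tau_n$.* Suppose that $n$ is large and $\tau_n>\psi_n+\frac12$. Let $k<n$ be the last index with $\tau_k\le\psi_n+\frac12$. Since $(t-\frac12)_+\le t_+^2$, we have $\nu_j\le\Gamma_n$ for $k<j<n$. Hence
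$$\tau_n\le\psi_n+\tfrac12+\nu_k+n\Gamma_n .$$
As $\tau_{k+1}>\psi_n$, the index $k$ tends to infinity with $n$. So $\limsup(\tau_n-\psi_n)\le\frac12$ by (3.18). Together with (3.14) and Step 1, this gives
$$\tfrac12\le\liminf(u_n-\tau_n)\le\limsup(u_n-\tau_n)\le4 .$$
Since every $u_n-\tau_n$ is positive, the proof is complete. $\square$

We now transfer this scalar motion to a curve on the unit sphere. Moving along such a curve in small steps is the idea behind the examples of Genel and Lindenstrauss [13] and Hundal [14], and Bauschke and Tung [3] use the Gaussian curve for this purpose. In those examples the weak limit is still a solution.

**Theorem 3.11.** *Let $\dim H=\infty$. Suppose that the series in (1.5) converges and that $\inf_n\gamma_n/\gamma_{n-1}>0$. Then there are parameters $\lambda_n=\mu_n$, bounded and bounded away from zero, and $\theta_n=0$, with the following property. For every $\sigma\in(0,1)$ there are a linear maximally monotone mapping $A=B$ with $\Omega=\{0\}$, and a run of Algorithm 3.1 with relative tolerance $\sigma$, for which $z_n\rightharpoonup z^*\ne0$.*

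**Proof.** Take $u_n$, $\tau_n$ and $D$ from Lemma 3.10, and put $\lambda_n=\mu_n=u_n-\tau_n\in[\underline\lambda,\bar\lambda]$. Identify $H$ with $L^2(\mathbb R)\times H'$, where $H'$ is a nonzero Hilbert space. For $\kappa>0$ define
$$A(f,\zeta)=B(f,\zeta)=(\kappa f',\zeta),\qquad f\in W^{1,2}(\mathbb R),\ \zeta\in H' .$$
Differentiation is skew-adjoint, so $A$ is maximally monotone. Clearly $\Omega=\{0\}$.

Let $G_u(t)=(2/\pi)^{1/4}e^{-(t-u)^2}$. A dot denotes the derivative in $u$, so $\dot G_u=-G_u'$. From $\langle G_u,G_v\rangle=e^{-(u-v)^2/2}$ we obtain
$$\|\dot G_u\|=1,\qquad\|\ddot G_u\|=\sqrt3,\qquad\langle\dot G_u,G_v\rangle=-(u-v)e^{-(u-v)^2/2} .$$
Consequently, for all real $u$ and $t$,
$$\|G_{u+t}-G_u-t\dot G_u\|\le t^2,\qquad\|e^{-t^2/2}\dot G_{u+t}-\dot G_u\|\le3|t|. \tag{3.19}$$

Fix $\zeta_0\in H'$ with $\|\zeta_0\|=\kappa^2$. Start from $z_1=(G_{\kappa\tau_1},\zeta_0)$ and $w_1=0$. In Step 1 of the algorithm choose
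$$x_n=y_n=(G_{\kappa u_n},0),\qquad a_n=b_n=Ax_n=(-\kappa\dot G_{\kappa u_n},0),$$
and let (3.2) define the errors. Then
$$H_n=\{((f,\zeta),w):\langle f,\dot G_{\kappa u_n}\rangle\ge0\} .$$
Hence $w_n=0$ and $z_n=(f_n,\zeta_0)$ for all $n$, where $f_{n+1}=U_nf_n$ and
$$U_nf=f+\sum_{i=1}^n\omega_i\big(-\langle f,\dot G_{\kappa u_i}\rangle\big)_+\dot G_{\kappa u_i} .$$
The weak limit of $\{z_n\}$ exists by Lemma 3.3, and its second component is $\zeta_0\ne0$. It remains to verify (3.10).

Fix $n$ and put $t_i=\kappa(u_i-\tau_n)_+$. Then
$$U_nG_{\kappa\tau_n}=G_{\kappa\tau_n}+\sum_{i\le n}\omega_it_ie^{-t_i^2/2}\dot G_{\kappa\tau_n+t_i},\qquad\kappa\tau_{n+1}=\kappa\tau_n+\sum_{i\le n}\omega_it_i .$$
By (3.19),
$$\|U_nG_{\kappa\tau_n}-G_{\kappa\tau_{n+1}}\|\le3\sum_{i\le n}\omega_it_i^2+\Big(\sum_{i\le n}\omega_it_i\Big)^2\le4\kappa^2\sum_{i\le n}\omega_i(u_i-\tau_n)_+^2 .$$
Each $U_n$ is a convex combination of the identity and projections, so it is nonexpansive. Summing the last estimate gives
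$$\|f_n-G_{\kappa\tau_n}\|\le4\kappa^2D\qquad(n\ge1).$$

Now
$$e_n=e_n'=x_n+\lambda_na_n-z_n=\big(G_{\kappa u_n}-\kappa\lambda_n\dot G_{\kappa u_n}-f_n,\ -\zeta_0\big).$$
Since $\kappa\tau_n=\kappa u_n-\kappa\lambda_n$, (3.19) gives $\|e_n\|\le C\kappa^2$, where $C=\bar\lambda^2+4D+1$ does not depend on $\kappa$. On the other hand,
$$\|z_n-x_n\|=\|z_n-y_n\|=\|\lambda_na_n-e_n\|\ge\underline\lambda\kappa-C\kappa^2 .$$
Thus (3.10) holds once $\kappa$ is small enough. $\square$

Theorems 3.8 and 3.11 give the following characterization.

**Corollary 3.12.** *Let $\dim H=\infty$, $\inf_n\gamma_n/\gamma_{n-1}>0$ and $\sigma\in(0,1)$. The following are equivalent.*

(i) *For all mappings and parameters satisfying the standing assumptions, every run of Algorithm 3.1 with relative tolerance $\sigma$ converges weakly to a point of $S_e(A,B)$.*

(ii) *Condition (1.5) holds.*

**Remark 3.13.** The failure in Theorem 3.11 cannot occur if $\dim H<\infty$. In that case $p_n\to p^*$, so $r_n\to0$ and Lemma 3.7 applies.

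Nor can it occur for the viscosity scheme (1.3). The proof of strong convergence to a point of $\mathcal F$ in [17, Lemma 3.4] uses only that the $T_i$ are projections onto sets with a common point. The estimate of Lemma 3.7 uses only (3.2) and (3.10). So the viscosity term has a second role: it makes the method tolerate relative errors for all weights.

**Remark 3.14.** In [17, (3.13)], the relation $r_n\to0$ is inferred from $E_n\to0$. This needs a further argument, since the run in Theorem 3.11 has $\sum E_n<\infty$ and $\liminf r_n>0$. The main theorem of [17] is unaffected. Its proof of strong convergence does not use that inference, and strong convergence yields $r_n\le\|p_n-p^*\|\to0$.

## 4. Application

### 4.1 Application to convex minimization

Let $f_A,f_B:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Their subdifferentials are maximally monotone, and every zero of $\partial f_A+\partial f_B$ minimizes $f_A+f_B$ [2]. Since Lemma 3.5 needs only weakly null errors, the proximal steps may be taken at outdated points.

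**Theorem 4.1.** *Suppose that $\partial f_A+\partial f_B$ has a zero, and let $\beta_n,\lambda_n,\mu_n$ be as in Section 3. Let the indices $j(n),k(n)\in\{1,\dots,n\}$ tend to infinity. In Step 1 of Algorithm 3.1 take*
$$x_n=(I+\lambda_n\partial f_B)^{-1}(z_{j(n)}+\lambda_nw_{j(n)}),\qquad b_n=w_{j(n)}+\frac{z_{j(n)}-x_n}{\lambda_n},$$
$$y_n=(I+\mu_n\partial f_A)^{-1}(z_{k(n)}-\mu_nw_{k(n)}),\qquad a_n=-w_{k(n)}+\frac{z_{k(n)}-y_n}{\mu_n}.$$
*Then $\{z_n\}$ converges weakly to a minimizer of $f_A+f_B$.*

**Proof.** These points satisfy (3.2) with $A=\partial f_A$, $B=\partial f_B$, $\theta_n=0$ and
$$e_n=z_{j(n)}-z_n+\lambda_n(w_{j(n)}-w_n),\qquad e_n'=z_{k(n)}-z_n-\mu_n(w_{k(n)}-w_n).$$
By Lemma 3.3, both errors tend weakly to zero. By Lemma 3.5, $p^*\in S_e(A,B)$ or $p_n\to p^*$. In the second case the errors tend strongly to zero, and Theorem 3.6 again gives $p^*\in S_e(A,B)$. $\square$

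## 5. Example

**Example 5.1.** Table 1 applies the test (1.5) to several weight sequences. In each row $\gamma_n=\beta_n$ and $\inf\gamma_n/\gamma_{n-1}>0$, so Corollary 3.12 decides the last column when $\dim H=\infty$. With exact resolvents, all of them give weak convergence to a solution by Theorem 3.6.

| $\beta_n$ | Order of the $n$th term of (1.5) | Relative errors always tolerated |
|---|---|---|
| $(n+1)^{-a}$, $0<a\le1$ | $1/n$ | yes |
| $(n+1)^{-1}e^{-(\log(n+1))^a}$, $0<a\le\frac12$ | $1/(n\log^{2a}n)$ | yes |
| $(n+1)^{-1}e^{-(\log(n+1))^a}$, $a>\frac12$ | $1/(n\log^{2a}n)$ | no |
| $(n+1)^{-a}$, $a>1$ | $1/(n\log^2n)$ | no |
| $2^{-n}$ | $1/n^3$ | no |

*Table 1. The test (1.5) for some weights.*

Up to a shift of index, the numerical example of [17] uses $\beta_n=1/(n+1)$. This is the fastest power decay which passes the test.

## 6. Conclusion

For solvable problems and under the usual parameter conditions, the method of Wega and Zegeye does not need its viscosity term in order to converge weakly to a solution. This holds for all positive weights, as long as the resolvent errors tend to zero. Under the relative error criterion (3.10), the same conclusion holds when the weights satisfy (1.5). In infinite dimensions this test is exact among weights with $\inf\gamma_n/\gamma_{n-1}>0$.

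We have not determined whether this last restriction can be removed. We also do not know whether, with exact resolvents, $d(p_n,H_n)$ tends to zero for all weights; the proof of Theorem 3.6 does not require it.
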